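# A Short Proof of the Hierarchical Convergence of a Double-Net Algorithm for Equilibrium Problems and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou, and Chen introduced an implicit net $\{x_{s,t}\}$ for a variational inequality posed on the solution set of an equilibrium problem in a real Hilbert space. They assume that the two operators are inverse strongly monotone, the step sizes are admissible, the bifunction satisfies the four usual conditions, and the problem has a solution. Their theorem says that $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm and is the solution selected by a given contraction. We give a short proof under the same hypotheses. Both limits come from one inequality between two points of a regularization path. It shows that a weak cluster point is a strong one before that point is known to solve anything. The proof therefore needs no demiclosedness principle, dual variational inequality, metric projection, or convexity of a solution set.

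## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. A mapping $M:H\to H$ is *monotone*, *$\mu$-strongly monotone*, or *$\alpha$-inverse strongly monotone* ($\mu,\alpha>0$) if, for all $x,y\in H$, the number $\langle Mx-My,x-y\rangle$ is at least $0$, $\mu\|x-y\|^2$, or $\alpha\|Mx-My\|^2$, respectively. In the last case $M$ is monotone and, by the Cauchy–Schwarz inequality, Lipschitz continuous. For any $K\subset H$, put

$$\operatorname{VI}(K,M)=\{x\in K:\ \langle Mx,y-x\rangle\ge0\ \text{ for all } y\in K\}. \tag{1.1}$$

This set does not change when $M$ is multiplied by a positive constant, and $\operatorname{VI}(H,M)$ is the set of zeros of $M$.

Given $F:C\times C\to\mathbf R$ and $A,B:H\to H$, the equilibrium problem for $F$ and $B$ has the solution set

$$\operatorname{EP}(F,B)=\{z\in C:\ F(z,y)+\langle Bz,y-z\rangle\ge0\ \text{ for all } y\in C\}. \tag{1.2}$$

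The hierarchical problem asks for a point of

$$\Omega=\operatorname{VI}(\operatorname{EP}(F,B),A). \tag{1.3}$$

Two-parameter implicit nets for hierarchical fixed point problems were studied by Moudafi and Maingé [2] and Xu [3]; related schemes appear in [4, 5]. Yao, Liou, and Chen [1, Theorem 3.1] constructed such a net for (1.3), with $C=H$, and proved that its iterated limit exists in norm. Their convergence proof occupies forty numbered displays and treats the two limits separately. It uses a series of residual estimates and several passages between a problem and its dual (Minty) form.

Classical results already offer a shorter route. The inner limit is a case of the viscosity form [7, 8] of Browder's theorem [6], and the outer limit is a case of Browder's regularization of monotone variational inequalities [9]. Quoting these results, however, leaves the work inside them. Their usual proofs first show that a weak cluster point solves the limiting problem, by demiclosedness or Minty's lemma, and only then deduce strong convergence; see [10] for a recent example. For the outer limit they also need $\operatorname{EP}(F,B)$ to be convex.

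Halpern's proof [11] of Browder's theorem avoids weak limits, but it is for a constant anchor. Suzuki's reduction [12] extends the conclusion to a contraction $f$. This requires an auxiliary path, the projection onto the solution set, and a fixed point of that projection composed with $f$.

In this paper we reverse the order of the usual argument. The computation that normally bounds the path, by comparing it with a solution, applies unchanged to two points of the path. The resulting inequality (2.4) turns weak convergence into strong convergence, and the limit is then identified by continuity. Thus the step that needed demiclosedness, Minty's lemma, and convexity is removed, and no further tool takes its place. We carry this out once, in Lemma 2.2, and apply it to both limits.

*Remark 1.1.* For convex $K$, the conclusion of Lemma 2.2 is essentially Browder's [9]. Our contribution is its proof, which we have not found in the literature. The idea of comparing two points of the path is used by Halpern [11] and by Crandall and Pazy [13], and it is a standard way to estimate increments of Tikhonov paths (see, e.g., [14]). For a constant anchor, the half-spaces implicit in (2.4) are of the kind used in Haugazeau's outer approximation method (see [15]).

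## 2. Preliminaries

The conditions on $F:C\times C\to\mathbf R$ are the usual ones. For all $x,y,z\in C$:

- (F1) $F(x,x)=0$;
- (F2) $F(x,y)+F(y,x)\le0$;
- (F3) $\limsup_{\tau\searrow0}F(\tau z+(1-\tau)x,y)\le F(x,y)$;
- (F4) $F(x,\cdot)$ is convex and lower semicontinuous.

By a theorem of Blum and Oettli [16] (see also [17]), these conditions imply that for every $r>0$ and $x\in H$ there is $z\in C$ with

$$F(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\qquad\forall y\in C. \tag{2.1}$$

This fact is needed only to define the algorithm. The only other results we quote are Banach's contraction principle and the existence of a weakly convergent subsequence of any bounded sequence in $H$.

The first lemma collects standard facts (cf. [17, 18]), which we prove for completeness.

**Lemma 2.1.** *Let $F$ satisfy (F1)–(F4), let $B:H\to H$ be $\beta$-inverse strongly monotone, and let $r\in(0,2\beta)$.*

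1. *If $g:H\to H$ is $\kappa$-Lipschitz, then $I-g$ is monotone when $\kappa=1$ and $(1-\kappa)$-strongly monotone when $\kappa<1$.*
2. *The mapping $I-rB$ is nonexpansive.*
3. *The point $z=:T_rx$ in (2.1) is unique. The mapping $T=T_r(I-rB)$ is nonexpansive, and $\operatorname{Fix}(T)=\operatorname{EP}(F,B)$.*

*Proof.* Part (1) follows from $\langle g(x)-g(y),x-y\rangle\le\kappa\|x-y\|^2$. For (2), expanding the square gives

$$\|(x-y)-r(Bx-By)\|^2\le\|x-y\|^2-r(2\beta-r)\|Bx-By\|^2. \tag{2.2}$$

For (3), let $z,z'$ satisfy (2.1) for $x,x'$, respectively. Test each inequality at the other point, add, and use (F2). This gives $\|z-z'\|^2\le\langle z-z',x-x'\rangle$. Hence $T_r$ is single-valued and nonexpansive, and by (2) so is $T$. Finally, (2.1) with $x=z-rBz$ is the inequality in (1.2). $\square$

The next lemma contains the whole convergence argument. The set $K$ need not be convex.

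**Lemma 2.2.** *Let $K\subset H$ be norm closed. Let $M,G:H\to H$ be continuous, with $M$ monotone and $G$ $\mu$-strongly monotone. Suppose that $S=\operatorname{VI}(K,M)$ is nonempty and that a point $x_\varepsilon\in\operatorname{VI}(K,M+\varepsilon G)$ is given for each $\varepsilon>0$. Then $\operatorname{VI}(S,G)$ has exactly one element, and $x_\varepsilon$ converges to it in norm as $\varepsilon\to0$.*

*Proof.* Let $x_0$ be an arbitrary point of $S$, so that $x_\delta\in\operatorname{VI}(K,M+\delta G)$ holds for $\delta=0$ as well. Let $0\le\delta<\varepsilon$ and $d=x_\delta-x_\varepsilon$. The variational inequalities for $x_\varepsilon$ and $x_\delta$, followed by the monotonicity of $M+\delta G$, give

$$\langle(M+\varepsilon G)x_\varepsilon,d\rangle\ \ge\ 0\ \ge\ \langle(M+\delta G)x_\delta,d\rangle\ \ge\ \langle(M+\delta G)x_\varepsilon,d\rangle. \tag{2.3}$$

Subtracting the last term from the first and dividing by $\varepsilon-\delta$, we obtain

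$$\langle Gx_\varepsilon,x_\delta-x_\varepsilon\rangle\ge0,\qquad 0\le\delta<\varepsilon. \tag{2.4}$$

Also, by the strong monotonicity of $G$, for any $p\in H$,

$$\langle Gx_\varepsilon,p-x_\varepsilon\rangle\ge0\quad\Longrightarrow\quad\mu\|p-x_\varepsilon\|^2\le\langle Gp,p-x_\varepsilon\rangle. \tag{2.5}$$

By (2.4) we may take $p=x_0$, which gives $\|x_0-x_\varepsilon\|\le\|Gx_0\|/\mu$. Hence every positive null sequence has a subsequence $(\varepsilon_n)$ for which $x_{\varepsilon_n}$ converges weakly to some $p\in H$.

Fix $\varepsilon>0$, put $\delta=\varepsilon_n$ in (2.4) for large $n$, and let $n\to\infty$. This shows that $p$ satisfies the premise of (2.5) for *every* $\varepsilon>0$. In particular,

$$\mu\|p-x_{\varepsilon_n}\|^2\le\langle Gp,p-x_{\varepsilon_n}\rangle\longrightarrow0. \tag{2.6}$$

So $x_{\varepsilon_n}\to p$ in norm, and $p\in K$. By continuity, the variational inequality for $x_{\varepsilon_n}$ gives $p\in S$, and (2.4) with $\delta=0$ gives $\langle Gp,x_0-p\rangle\ge0$. As $x_0\in S$ was arbitrary, $p\in\operatorname{VI}(S,G)$.

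If also $q\in\operatorname{VI}(S,G)$, then $\mu\|p-q\|^2\le\langle Gp-Gq,p-q\rangle\le0$, so $q=p$. Thus every positive null sequence has a subsequence along which $x_\varepsilon$ tends in norm to the same point $p$. Therefore $x_\varepsilon\to p$. $\square$

## 3. Main Results

We recall the algorithm of [1]. Let $f:H\to H$ be a $\rho$-contraction, where $0\le\rho<1$. Let $A,B:H\to H$ be inverse strongly monotone with constants $\alpha$ and $\beta$, and fix $\lambda\in(0,2\alpha)$ and $r\in(0,2\beta)$. For $s,t\in(0,1)$, the point $x_{s,t}$ is defined by

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)(x_{s,t}-\lambda Ax_{s,t})\big]+(1-s)T_r(x_{s,t}-rBx_{s,t}). \tag{3.1}$$

By Lemma 2.1, with part (2) applied also to $A$ and $\lambda$, the right-hand side is a Lipschitz function of $x_{s,t}$ with constant $st\rho+s(1-t)+(1-s)<1$. So (3.1) has exactly one solution.

**Theorem 3.1** (Yao, Liou, and Chen [1]). *Let $f,A,B,\lambda,r$ be as above, let $F$ satisfy (F1)–(F4), and suppose that $\Omega\ne\emptyset$. For each $t\in(0,1)$, the net $\{x_{s,t}\}$ has a norm limit $x_t\in\operatorname{EP}(F,B)$ as $s\to0$. The net $\{x_t\}$ has a norm limit $x^*$ as $t\to0$, and $x^*$ is the unique solution of*

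$$x^*\in\Omega,\qquad\langle(I-f)x^*,x-x^*\rangle\ge0,\quad\forall x\in\Omega. \tag{3.2}$$

*Proof.* Put

$$T=T_r(I-rB),\qquad E=\operatorname{EP}(F,B),\qquad G_t=t(I-f)+(1-t)\lambda A. \tag{3.3}$$

By Lemma 2.1, $I-T$ is monotone, $I-f$ is $(1-\rho)$-strongly monotone, and hence $G_t$ is $t(1-\rho)$-strongly monotone. All three mappings are continuous. The set $E=\operatorname{Fix}(T)=\operatorname{VI}(H,I-T)$ is closed, and it is nonempty because it contains $\Omega$.

*Conclusion 1. For fixed $t$, the net $\{x_{s,t}\}$ converges in norm, as $s\to0$, to a point $x_t\in\operatorname{VI}(E,G_t)$.*

Equation (3.1) can be rewritten as

$$(I-T)x_{s,t}+\frac{s}{1-s}\,G_tx_{s,t}=0. \tag{3.4}$$

Apply Lemma 2.2 with $K=H$, $M=I-T$, $G=G_t$, and $\varepsilon=s/(1-s)$. Here $S=E$.

*Conclusion 2. The net $\{x_t\}$ converges in norm, as $t\to0$, to the unique solution of (3.2).*

Dividing $G_t$ by $(1-t)\lambda$, we obtain from Conclusion 1 that

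$$x_t\in\operatorname{VI}\Big(E,\ A+\frac{t}{(1-t)\lambda}(I-f)\Big). \tag{3.5}$$

Apply Lemma 2.2 with $K=E$, $M=A$, $G=I-f$, and $\varepsilon=t/((1-t)\lambda)$. Here $S=\Omega$, and $\operatorname{VI}(\Omega,I-f)$ is the solution set of (3.2). $\square$

*Remark 3.2.* The theorem in [1] is the case $C=H$. Its wording also calls $x^*$ the unique solution of the hierarchical problem itself. That uniqueness must be understood as referring to (3.2), as it does in the proof given there, because $\Omega$ need not be a singleton. For example, $C=H$, $F=0$, and $A=B=0$ satisfy all the hypotheses and give $\Omega=H$. When $\Omega$ is a singleton, $x^*$ is its element.

The zero mapping is inverse strongly monotone with every constant. Taking $B=0$ and any $r>0$ in Theorem 3.1 therefore gives [1, Corollary 3.2]. For $A=0$, the proof gives [1, Corollaries 3.3 and 3.4] and shows that the outer limit in those results is superfluous.

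**Corollary 3.3.** *Let $f,B,r,F$ be as in Theorem 3.1, let $A=0$, and suppose that $\operatorname{EP}(F,B)\neq\emptyset$. For every $t\in(0,1)$, the net $\{x_{s,t}\}$ converges in norm, as $s\to0$, to the unique point of $\operatorname{VI}(\operatorname{EP}(F,B),I-f)$. In particular, the limit does not depend on $t$.*

*Proof.* Here $\Omega=E$ and $G_t=t(I-f)$. By Conclusion 1, $x_t\in\operatorname{VI}(E,I-f)$, and this set is $\{x^*\}$ by Theorem 3.1. $\square$
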